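\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage{tgtermes}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{A Short Proof of the Convergence Rates of Alternating Minimization Methods under $j$-Step Sufficient Decrease}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Bao and Xing obtained finite, linear and sublinear convergence rates for alternating minimization (AM) training of deep neural networks from a $j$-step sufficient decrease condition and the Kurdyka-\L ojasiewicz (KL) property. We give a short, self-contained proof of these rates under the same hypotheses. The sublinear rate, which takes most of the work in the existing proofs, follows from one observation: the objective gap, divided by the claimed rate, can increase over $j$ steps only if it ends below a fixed constant. The original theorem also characterizes the critical accumulation points by an equivalence. We prove one implication as stated, show that the other is false for general lower semicontinuous functions, and prove it under the continuity assumed in the original applications.
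\end{abstract}

\noindent\textbf{Keywords:} Alternating minimization; Kurdyka-\L ojasiewicz property; $j$-step sufficient decrease; Convergence rate

\section{Introduction}
\label{sec:1}
Alternating minimization (AM)-type methods train a deep neural network by attaching auxiliary variables to its layers and updating one block of variables at a time. They include block coordinate descent \cite{Zeng2019}, the alternating direction method of multipliers \cite{Zeng2021}, and the algorithm mDLAM \cite{Wang2022}. Write $f$ for the objective function and $\{X_k\}$ for the iterates. Xu, Bao and Xing \cite{Xu2022} analyzed these methods together through the following condition, which lets $\{f(X_k)\}$ oscillate when $j\geq2$.
\begin{itemize}
\item[]\textbf{A1.} There are $j\in\mathbb{N}_{+}$ and $c_1>0$ such that, for all $k\geq k_0$,
\begin{equation*}
c_1\dist(\mathbf{0},\partial f(X_{k+j}))^2\leq f(X_k)-f(X_{k+j}).
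\end{equation*}
\end{itemize}
Their main result \cite[Theorem 4.1]{Xu2022} bounds the gap $r_k$ between $f(X_k)$ and its limit in terms of the Kurdyka-\L ojasiewicz (KL) exponent $\theta$. The hypotheses lead at once to a recursion $ar_k^{2\theta}\leq r_{k-j}-r_k$ with $a>0$. The main task is to deduce that $r_k=\mathcal{O}(k^{-q})$, where $q=\frac{1}{2\theta-1}$, when $\theta>\frac12$.

The usual route is to show that the negative power $r_k^{1-2\theta}$ gains a fixed amount at each step, sum these gains, and invert the result. Following Attouch and Bolte \cite{Attouch2009}, the proofs in \cite{Bento2024,Frankel2015,Xu2022} estimate the gain by an integral when successive gaps are comparable, and by a second argument when they are not. For $j=1$ there are more compact treatments of the recursion. Grapiglia and Nesterov \cite{Grapiglia2017} and Nesterov \cite{Nesterov2022} estimate the gain directly by elementary inequalities, and Liao and Zheng \cite[Lemma 9]{Liao2026} follow the negative power together with the logarithm. These treatments give good explicit constants, and they retain the change of variable, the summation and the inversion.

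The contribution of this paper is a proof that needs none of these three steps. We look only at the indices where $k^qr_k$ exceeds $(k-j)^qr_{k-j}$. At such an index the decrease $r_{k-j}-r_k$ is $\mathcal{O}(r_k/k)$, and substituting this into the recursion already gives the desired bound. No integral or convexity inequality is used. The same lines also prove the second theorem of \cite{Xu2022}, under a weaker decrease condition (Theorem \ref{thm:2}).

One clause of \cite[Theorem 4.1]{Xu2022} needs a correction. It states that an accumulation point in the KL neighborhood is critical if and only if its value equals $\lim_kf(X_k)$. The ``only if'' part is false in that generality, so we prove it under an additional hypothesis. Every other assertion of the theorem is proved with no additional hypothesis.

Sect. \ref{sec:2} fixes the terminology, and Sect. \ref{sec:3} gives the counterexample. The proofs are in Sect. \ref{sec:4}, and Sect. \ref{sec:5} concludes.

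\section{Notations and Definitions}
\label{sec:2}
\textbf{Notations.} The space $\mathbb{R}^{m\times n}$ carries the trace inner product and the Frobenius norm $\Vert\cdot\Vert$, and $\mathbf{0}$ is its origin. The function $f:\mathbb{R}^{m\times n}\to\mathbb{R}\cup\{+\infty\}$ is always proper and lower semicontinuous. The nonnegative and the positive integers are $\mathbb{N}$ and $\mathbb{N}_+$, and $k_0\in\mathbb{N}$. We put $\dist(\mathbf{0},\mathcal{S})=\inf_{G\in\mathcal{S}}\Vert G\Vert$, with $\inf\emptyset=+\infty$.

\begin{defn}[Subdifferentials and critical points \cite{Rockafellar1998}]\label{defn:1}
Let $X\in\dom(f)$. The Fr\'echet subdifferential $\widehat{\partial}f(X)$ consists of all $G$ such that $f(Y)\geq f(X)+\langle G,Y-X\rangle+o(\Vert Y-X\Vert)$ as $Y\to X$. The limiting subdifferential $\partial f(X)$ consists of all limits of sequences $G_l\in\widehat{\partial}f(Y_l)$ with $Y_l\to X$ and $f(Y_l)\to f(X)$. Both sets are empty outside $\dom(f)$. We write $X\in\dom(\partial f)$ if $\partial f(X)\neq\emptyset$, and call $X$ critical if $\mathbf{0}\in\partial f(X)$.
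\end{defn}

\begin{defn}[KL property \cite{Attouch2010}]\label{defn:2}
The function $f$ has the KL property at $\widehat{X}\in\dom(\partial f)$, with exponent $\theta\in[0,1)$ and neighborhood $\mathcal{U}$ of $\widehat{X}$, if there are a real number $c>0$ and $\tau\in(0,\infty]$ such that
\begin{equation*}
(f(X)-f(\widehat{X}))^{\theta}\leq c\dist(\mathbf{0},\partial f(X))
\end{equation*}
whenever $X\in\mathcal{U}$ and $0<f(X)-f(\widehat{X})<\tau$.
\end{defn}

\section{An AM-type example}
\label{sec:3}
The KL property says nothing about points below the level $f(\widehat{X})$. A lower semicontinuous function can drop below that level at the limit of the iterates, even when every block is minimized exactly.

\begin{exam}[A critical limit with a smaller value]\label{exam:1}
On $\mathbb{R}^3$, let
\begin{equation*}
f(x,y,z)=x^2-xy+y^2\quad\text{for }(x,y,z)\neq\mathbf{0},\qquad f(\mathbf{0})=-1.
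\end{equation*}
This function is lower semicontinuous. Away from the origin it is smooth, with
\begin{equation*}
\Vert\nabla f\Vert^2=2f+3(x-y)^2\geq f.
\end{equation*}
Thus it has the KL property at $\widehat{X}=(0,0,1)$, where $f(\widehat{X})=0$, with $\theta=\frac12$, $c=1$, $\tau=\infty$ and $\mathcal{U}=\mathbb{R}^3$.

Start at $X_0=(2,1,0)$ and minimize cyclically in $x$, $y$ and $z$, keeping the minimizer $z=0$ in the last block. None of the lines searched contains the origin, so the updates are $x\leftarrow y/2$ and $y\leftarrow x/2$. Therefore
\begin{equation*}
X_k=4^{-k}(2,1,0),\qquad f(X_k)=3\cdot16^{-k},\qquad\Vert\nabla f(X_k)\Vert^2=9\cdot16^{-k}.
\end{equation*}
Hence $f(X_k)\to f(\widehat{X})$, and A1 holds with $j=1$ and $c_1=5$. All hypotheses of \cite[Theorem 4.1]{Xu2022} are met. The limit $\widetilde{X}=\mathbf{0}\in\mathcal{U}$ is the global minimizer, so it is critical, but $f(\widetilde{X})=-1\neq f(\widehat{X})$.
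\end{exam}

\section{Theoretical analysis}
\label{sec:4}
The following is \cite[Theorem 4.1]{Xu2022}, with the clause refuted by Example \ref{exam:1} replaced by (v). It does not matter which algorithm generates the sequence.

\begin{thm}\label{thm:1}
Let $f$ have the KL property at $\widehat{X}$ with exponent $\theta$ and neighborhood $\mathcal{U}$. Let $\{X_k\}$ satisfy A1, with $f(X_k)\to f(\widehat{X})$ and $X_k\in\mathcal{U}$ for $k\geq k_0$. Then there are $k_1\in\mathbb{N}$, $C>0$ and $\eta\in(0,1)$ for which the following hold.
\begin{itemize}
\item[(i)] If $\theta=0$, then $f(X_k)=f(\widehat{X})$ for all large $k$.
\item[(ii)] If $\theta\in(0,\frac12]$, then $f(X_k)-f(\widehat{X})\leq C\eta^{\lfloor\frac{k-k_1}{j}\rfloor+1}$ for all $k\geq k_1$.
\item[(iii)] If $\theta\in(\frac12,1)$, then $f(X_k)-f(\widehat{X})\leq C(\lfloor\frac{k-k_1}{j}\rfloor+1)^{-\frac{1}{2\theta-1}}$ for all $k\geq k_1$.
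\end{itemize}
Furthermore, let $\widetilde{X}\in\mathcal{U}$ be an accumulation point of $\{X_k\}$.
\begin{itemize}
\item[(iv)] If $f(\widetilde{X})=f(\widehat{X})$, then $\widetilde{X}$ is critical.
\item[(v)] The converse holds if $f$ is continuous relative to $\dom(f)$, or if $\mathcal{U}$ contains no critical point with value below $f(\widehat{X})$.
\end{itemize}
\end{thm}

Our argument for (iii) has two classical relatives. One is Razumikhin's principle for delay equations \cite{Razumikhin1956}, by which a quantity needs to be estimated only when it exceeds its recent values. The other is induction against a prescribed decay profile \cite{Chung1954,Hoang2009}. That method is used with discrete supersolutions in \cite{WangStynes2022}, and for a perturbed two-step KL recursion in \cite[Appendix E]{Chen2026}. Part (iv) is the standard closedness argument for $\partial f$, written out in full.

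Put
\begin{equation*}
r_k=f(X_k)-f(\widehat{X}),\qquad d_k=\dist(\mathbf{0},\partial f(X_k)),\qquad a=c_1/c^2.
\end{equation*}
As in \cite{Frankel2015,Xu2022}, we begin by combining the two hypotheses.

\begin{lem}\label{lem:1}
In the setting of Theorem \ref{thm:1}, there is $k_1>j$ such that $0\leq r_k<1$ for $k\geq k_1-j$, and
\begin{equation}\label{eqn:key}
ar_k^{2\theta}\leq r_{k-j}-r_k\qquad\text{whenever }k\geq k_1\text{ and }r_k>0.
\end{equation}
\end{lem}
\begin{proof}
Take $k_1>k_0+j$ so large that $r_k<\min\{1,\tau\}$ for $k\geq k_1-j$. For these $k$, A1 gives $r_k\geq r_{k+j}\geq r_{k+2j}\geq\cdots\to0$, so $r_k\geq0$. If $k\geq k_1$ and $r_k>0$, the KL property and A1 give $ar_k^{2\theta}\leq c_1d_k^2\leq r_{k-j}-r_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
(i) The left side of \eqref{eqn:key} equals $a$ and the right side tends to $0$. So $r_k>0$ for only finitely many $k$.

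(ii) Let $\eta=1/(1+a)$. For $k\geq k_1$ we have $r_k\leq r_k^{2\theta}$, so \eqref{eqn:key} gives $r_k\leq\eta r_{k-j}$, which also holds if $r_k=0$. Applying this $\lfloor\frac{k-k_1}{j}\rfloor+1$ times proves (ii) with $C=1$.

(iii) Let $q=\frac{1}{2\theta-1}$ and $s_k=k^qr_k$. Since $(1-j/k)^{-q}=1+\mathcal{O}(1/k)$, there is $B>0$ with $(1-j/k)^{-q}\leq1+B/k$ for all $k\geq k_1$. If $k\geq k_1$ and $s_k>s_{k-j}$, then $r_k>0$ and $r_{k-j}\leq(1+B/k)r_k$. So \eqref{eqn:key} gives $ar_k^{2\theta}\leq Br_k/k$, that is, $s_k\leq(B/a)^q$. Thus
\begin{equation}\label{eqn:max}
s_k\leq\max\{s_{k-j},(B/a)^q\}\qquad\text{for all }k\geq k_1.
\end{equation}
By induction, $s_k\leq C\coloneqq\max\{k_1^q,(B/a)^q\}$ for all $k\geq k_1-j$. This proves (iii), because $\lfloor\frac{k-k_1}{j}\rfloor+1\leq k$.

(iv) By A1, $d_k\to0$. For each large $k$, Definition \ref{defn:1} provides $Y_k$ and $G_k\in\widehat{\partial}f(Y_k)$ with
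\begin{equation*}
\Vert Y_k-X_k\Vert<1/k,\qquad|f(Y_k)-f(X_k)|<1/k,\qquad\Vert G_k\Vert<d_k+1/k.
\end{equation*}
Along a subsequence on which $X_k\to\widetilde{X}$, we get $Y_k\to\widetilde{X}$, $f(Y_k)\to f(\widehat{X})=f(\widetilde{X})$ and $G_k\to\mathbf{0}$. Hence $\mathbf{0}\in\partial f(\widetilde{X})$.

(v) Let $\widetilde{X}$ be critical, so that $\widetilde{X}\in\dom(f)$. Under the first hypothesis, $f(\widetilde{X})=\lim_kf(X_k)=f(\widehat{X})$. Under the second, $f(\widetilde{X})\geq f(\widehat{X})$, and lower semicontinuity gives the reverse inequality.
\end{proof}

The correction in (v) does not affect the four training algorithms studied in \cite{Xu2022}. The discussion of their accumulation points there assumes that $f$ is continuous and uses only (iv).

The proof of \eqref{eqn:max} compares $k$ with a single earlier index, and any index at most $j$ steps back would do. We may therefore use a maximum over a window, as in the line search of Grippo, Lampariello and Lucidi \cite{Grippo1986}. KL analyses of methods of that type can be found in \cite{Jia2024,Qian2022}.
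\begin{itemize}
\item[]\textbf{A2$'$.} There are $j\in\mathbb{N}_+$ and $\alpha,c_2>0$ such that, for all $k\geq k_0$,
\begin{equation*}
c_2\dist(\mathbf{0},\partial f(X_{k+j}))^{\frac1\alpha}\leq\max_{0\leq i<j}f(X_{k+i})-f(X_{k+j}).
\end{equation*}
\end{itemize}
Condition A2 of \cite{Xu2022} has $f(X_k)$ in place of the maximum and requires $\alpha\geq\theta$. It implies A2$'$, and it forces $f(X_k)\geq f(\widehat{X})$ for large $k$ as in Lemma \ref{lem:1}. So the linear rate of \cite[Theorem 4.2]{Xu2022} is contained in the case $p\leq1$ below.

\begin{thm}\label{thm:2}
In Theorem \ref{thm:1}, assume A2$'$ instead of A1. Put $p=\theta/\alpha$ and $u_k=\max\{f(X_k)-f(\widehat{X}),0\}$. If $p=0$, then $u_k=0$ for all large $k$. If $0<p\leq1$, then $u_k=\mathcal{O}(\eta^k)$ for some $\eta\in(0,1)$. If $p>1$, then $u_k=\mathcal{O}(k^{-\frac{1}{p-1}})$. Parts (iv) and (v) remain true.
\end{thm}
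\begin{proof}
Take $k_1>k_0+j$ with $u_k<\min\{1,\tau\}$ for $k\geq k_1-j$, and now let $a=c_2/c^{1/\alpha}$. For $k\geq k_1$, let $k'$ maximize $f(X_i)$ over $k-j\leq i<k$. The KL property and A2$'$ give
\begin{equation*}
au_k^p\leq u_{k'}-u_k\qquad\text{whenever }k\geq k_1\text{ and }u_k>0.
\end{equation*}
If $p=0$, this inequality fails for large $k$, so $u_k=0$ eventually. If $0<p\leq1$, it gives $u_k\leq u_{k'}/(1+a)$, and hence $u_k\leq(1+a)^{-(k-k_1)/j}$ by induction. If $p>1$, let $q=\frac{1}{p-1}$ and $s_k=k^qu_k$, and choose $B$ as before. Since $(k/k')^q\leq1+B/k$, the proof of \eqref{eqn:max} gives $s_k\leq\max\{s_{k'},(B/a)^q\}$, so $\{s_k\}$ is bounded. Finally, the proofs of (iv) and (v) used A1 only to obtain $d_k\to0$, which also follows from A2$'$.
\end{proof}

\section{Conclusions}
\label{sec:5}
The three convergence rates of Xu, Bao and Xing each follow in a few lines from the $j$-step decrease condition and the KL inequality. For the sublinear rate, the single estimate \eqref{eqn:max} replaces the passage to negative powers and their summation, and it applies equally when the decrease is measured from the largest of the last $j$ values. An accumulation point at the limiting level is always critical. The converse needs a further assumption, such as continuity of the objective function on its domain.

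\end{document}
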